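\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem*{theo*}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\newtheorem*{ex*}{Example}

\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\J}{\mathbb J}
\newcommand{\ci}{\mathcal I}
\newcommand{\cc}{\mathcal C}
\newcommand{\cp}{\mathcal P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bF}{\mathbf F}
\newcommand{\sH}{\mathsf H}
\DeclareMathOperator{\rk}{rk}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}

\title[Maximum entropy of partially ordered vectors]{Maximum entropy
distribution of partially ordered random vectors with given marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
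Butucea, Delmas, Dutfoy and Fischer found the maximum entropy law of a
totally ordered random vector with prescribed marginals. We treat every
partial order, and more generally every system of monotone inequalities
between pairs of coordinates, with arbitrary marginals. We determine when a
solution of finite entropy relative to the product of the marginals exists,
and we characterize the optimal one by its product form. An explicit integral
of spanning forest weights gives the optimal value to within $1.35$ nats per
coordinate. One of our two bounds is attained for all marginals exactly when
the Hasse diagram is a forest, and the optimal density is then explicit.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many random vectors are ordered only in part. Completion times in a project
respect the precedences between tasks, and the entries of a monotone table
increase along rows and columns. If the law of each coordinate is prescribed,
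the quantile coupling shows that such a vector exists as soon as the
marginals are stochastically ordered accordingly; see Fill and Machida
\cite{FM}. The possible dependence structures have been studied mostly for a
total order. Lebrun and Dutfoy \cite{LD} and Arnold, Molchanov and Ziegel
\cite{AMZ} describe the compatible copulas. Nutz and Wang \cite{NW} solve
transport problems under the constraint $X_1\le X_2$. Bj\"ornham,
Br\"annstr\"om and Persson \cite{BBP} construct bivariate copula densities
supported on one side of a curve.

The entropy problem for a total order was solved by Butucea, Delmas, Dutfoy
and Fischer \cite{BDDF}. Consider cumulative distribution functions (cdf's)
$\bF_1\ge\dots\ge\bF_d$ with finite differential entropies $H(\bF_i)$. Their
main theorem says that the largest entropy of a vector $X_1\le\dots\le X_d$
with these marginals is
\begin{equation}\label{eq:bddf}
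 \sum_{i=1}^d H(\bF_i)+d-1-\sum_{i=2}^d\int_\R
 \big|\log(\bF_{i-1}(t)-\bF_i(t))\big|\,\bF_i(dt).
\end{equation}
When this is finite, the maximizer is unique and has an explicit density of
product form. The case $d=2$ was obtained independently in \cite{AMZ}. Both
proofs permute the coordinates at random and reduce the question to one on
diagonal sections of copulas, as in \cite{BDDF0}. This reduction is specific
to total orders.

In this paper the constraints are given by any set $E$ of pairs $e=(i,j)$ of
distinct indices in $V=\{1,\dots,d\}$, together with non-decreasing functions
$h_e:\R\to\R$. The marginals $\bF=(\bF_i,\,i\in V)$ are arbitrary. The law
$F$ of a random vector $X$ is \emph{admissible} if it has marginals $\bF$ and
almost surely
\begin{equation}\label{eq:constraint}
 X_i\le h_e(X_j)\qquad\text{for all } e=(i,j)\in E.
\end{equation}
For a partial order, $E$ is the Hasse diagram (the set of covering pairs) and
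each $h_e$ is the identity. Other choices give, for instance, upper and lower
bounds on the differences $X_j-X_i$. We minimize the total correlation, that
is, the relative entropy with respect to independence:
\[
 \ci(F)=D(F\,\|\,\bF_1\otimes\dots\otimes\bF_d),\qquad
 \ci^*=\inf\{\ci(F);\ F\text{ admissible}\}.
\]
If the marginals have finite entropies, then $H(F)=\sum_iH(\bF_i)-\ci(F)$, so
this is the maximum entropy problem.

Define the \emph{gap} of the edge $e=(i,j)$ at level $p\in(0,1)$ by
$g_e(p)=\bF_i(h_e(\bF_j^{-1}(p)))-p$. Admissible laws exist if and only if
all gaps are non-negative, and we then call $\bF$ \emph{compatible}. Let
$R\le d-1$ be the number of edges of a spanning forest of the undirected
graph $(V,E)$, and set
\begin{equation}\label{eq:J}
 J_e=\int_0^1\log\frac1{g_e(p)}\,dp,\qquad
 \J=\int_0^1\max_{T}\sum_{e\in T}\log\frac1{g_e(p)}\,dp,
\end{equation}
where $T$ runs over the spanning forests. The best forest may change with
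$p$. Our main result, Theorem \ref{theo:main}, reads as follows.

\begin{theo*}
Let $\bF$ be compatible with the constraints \eqref{eq:constraint}.
\begin{itemize}
\item[(a)] We have
\[
 \J-R\ \le\ \ci^*\ \le\ \J+\frac{\log 2}{2}\,R .
\]
In particular, $\ci^*<\infty$ if and only if $J_e<\infty$ for every $e\in E$.
\item[(b)] If $\J<\infty$, there is a unique minimizer $F^*$. Among the
admissible laws with finite total correlation, it is the only one whose
copula has a density of the form $\ind_L(u)\prod_i a_i(u_i)$, where $L$ is
the explicit open set \eqref{eq:L}. Each of these laws $F$ satisfies
$\ci(F)=\ci^*+D(F\|F^*)$.
\item[(c)] If $\J<\infty$ and $(V,E)$ is a forest, then
$\ci^*=\J-R=\sum_e(J_e-1)$, and the copula of $F^*$ has density
$\prod_{e=(i,j)}c_e(u_i,u_j)$, with $c_e$ given by \eqref{eq:ce}.
\end{itemize}
\end{theo*}

For a total order and marginals of finite entropy, this gives back
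\eqref{eq:bddf} and the density of \cite{BDDF}; see Remark \ref{rem:chain}.
Part (c) is the easiest, since it amounts to gluing bivariate solutions. For
discrete marginals these solutions belong to the classical theory of
staircase contingency tables, see Bishop and Fienberg \cite{BF}, and related
densities occur for restricted permutations, see Gorin and Kenyon \cite{GK}.

The main point is part (a). It shows that cycles in the graph of constraints
never create a new obstruction to finite entropy. It also gives the optimal
value up to an error which depends neither on the marginals nor on the number
of constraints. Among partial orders, the lower bound is an equality for all
marginals exactly when the Hasse diagram is a forest, and the constant
$(\log2)/2$ cannot be replaced by a negative number (Proposition
\ref{prop:sharp}). So a window of width $R$ is unavoidable for bounds of this
form, and ours has width less than $1.35R$. We do not determine the best
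upper constant, and for graphs with cycles we give no closed formula for the
factors $a_i$.

\begin{ex*}
Take a partial order and exponential marginals whose rates $\gamma_i$
decrease strictly along the order. Then
$g_e(p)=(1-p)-(1-p)^{\gamma_i/\gamma_j}$, and expanding the logarithm gives
\[
 J_e-1=\eta\Big(\frac{\gamma_j}{\gamma_i-\gamma_j}\Big),\qquad
 \eta(x)=\sum_{k\ge1}\frac{x}{k(k+x)} .
\]
The gaps increase with $\gamma_i/\gamma_j$. Hence a minimum spanning forest
$T$ for these ratios is optimal at every level, and
\[
 0\le\ci^*-\sum_{(i,j)\in T}
 \eta\Big(\frac{\gamma_j}{\gamma_i-\gamma_j}\Big)\le1.35\,(d-1).
\]
\end{ex*}

Bounding total correlation from below with one fixed spanning tree goes back
to Chow and Liu \cite{CL}. Here a fixed tree can miss $\ci^*$ by an
arbitrarily large amount, even for $d=4$ (Remark \ref{rem:diamond}). We prove
instead an entropy inequality for events linked by inclusions, Proposition
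\ref{prop:events}. Its proof removes mass continuously from a maximum entropy
measure and controls the rate at which entropy is lost with the four
functions theorem \cite{AD}. For the upper bound, the coordinates descend a
dyadic partition and use the same coin as long as a constraint ties them
together. Shifting and rescaling such a partition at random is a familiar
device in approximation algorithms \cite{Arora,FRT}. Part (b) combines
Csisz\'ar's theory of projections \cite{Cs} with part (a), which lets us
repair the marginals of a perturbed law at a controlled cost.

Section \ref{sec:not} fixes the notation. Section \ref{sec:cop} describes the
copulas which satisfy monotone constraints, and Section \ref{sec:maxcop}
states the solution of the entropy problem for them. In Section
\ref{sec:main} we pass to general marginals and discuss sharpness. The longer
proofs are in Section \ref{sec:proofs}, and Section \ref{sec:overview} lists
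the symbols.

\section{Notations and definitions}\label{sec:not}

\subsection{Graphs}
Connectivity always refers to undirected graphs, in which two opposite pairs
$(i,j)$ and $(j,i)$ form a cycle. The rank $\rk(A)$ of $A\subset E$ is $d$
minus the number of components of $(V,A)$. A spanning forest of $A$ is an
acyclic subset with $\rk(A)$ edges. Thus $R=\rk(E)$. Given weights $w_e$,
Kruskal's algorithm \cite{Kr} produces a spanning forest $T$ of $E$ such that
\begin{equation}\label{eq:kruskal}
 \#\{e\in T;\ w_e<t\}=\rk\{e\in E;\ w_e<t\}\qquad\text{for all }t.
\end{equation}
For any other spanning forest the left side is at most the right side.

\subsection{Cdf and copula}
We identify a law with its cdf, and put
$\bF_i^{-1}(p)=\inf\{x;\ \bF_i(x)\ge p\}$. Let $I=(0,1)$ and let $\lambda$ be
Lebesgue measure on $I^d$. A copula is a law on $I^d$ with uniform marginals.
Let $X$ have law $F$ and marginals $\bF$, and let $W$ have law $\lambda$ and
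be independent of $X$. Set
\[
 U_i=(1-W_i)\,\bF_i(X_i-)+W_i\,\bF_i(X_i).
\]
Then $U_i$ is uniform and $X_i=\bF_i^{-1}(U_i)$ a.s., see \cite{Ru}. We call
the law $C_F$ of $U$ \emph{the} copula of $F$. For continuous marginals it is
the usual one.

\subsection{Entropy}
The relative entropy is $D(P\|Q)=\int\log(dP/dQ)\,dP$ if $P\ll Q$, and
$+\infty$ otherwise. It does not increase when the same Markov kernel is
applied to $P$ and $Q$. It is the limit of its restrictions to any refining
sequence of countable partitions which generates the $\sigma$-field. The
entropy of a copula is $H(C)=-D(C\|\lambda)$. We write
$\sH(m)=-\sum_\omega m(\omega)\log m(\omega)$ for a discrete measure $m$, and
use the same symbol for discrete random variables.

We use two results of Csisz\'ar \cite[Theorems 2.1 and 2.2]{Cs}. Let
$\mathcal E$ be a convex set of laws, closed in total variation, on which
$D(\cdot\|\lambda)$ is not identically infinite. Then $D(\cdot\|\lambda)$ has
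a unique minimizer $P^*$ on $\mathcal E$, and
\begin{equation}\label{eq:csiszar}
 D(P\|\lambda)\ge D(P\|P^*)+D(P^*\|\lambda),\qquad P\in\mathcal E.
\end{equation}

\section{Copulas with monotone constraints}\label{sec:cop}

\subsection{Gaps and ranks}
For each $e\in E$, let $\phi_e:I\to(0,1]$ be non-decreasing and
left-continuous, with $g_e(p):=\phi_e(p)-p\ge0$. Define $J_e$ and $\J$ by
\eqref{eq:J}. Every edge belongs to a spanning forest and $g_e\le1$, so
\begin{equation}\label{eq:JJe}
 \max_eJ_e\le\J\le\sum_eJ_e .
\end{equation}
Let $\cc_\phi$ be the set of copulas carried by
\[
 S_\phi=\{u\in I^d;\ u_i\le\phi_e(u_j)\text{ for all }e=(i,j)\in E\}.
\]
It is convex and closed in total variation, and it contains the uniform law
on the diagonal. For $a\in I$ and $b>a$, put
\[
 E(a,b)=\{e\in E;\ \phi_e(a)<b\},\qquad r(a,b)=\rk E(a,b).
\]
A constraint outside $E(a,b)$ holds automatically when both of its
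coordinates lie in $[a,b]$. Note that $r(a,b)=R$ for $b>1$.

\begin{lem}\label{lem:rank}
We have
\[
 \J=\int_0^1\!\!\int_0^1r(a,a+t)\,\frac{dt}t\,da
 =R+\iint_{0<a<b<1}r(a,b)\,\frac{da\,db}{b-a}.
\]
\end{lem}

\begin{proof}
Write $\sum_{e\in T}\log(1/g_e(a))=\int_0^1\#\{e\in T;\ g_e(a)<t\}\,dt/t$ and
use \eqref{eq:kruskal}. This gives the first equality. The region $t>1-a$
contributes $-R\int_0^1\log(1-a)\,da=R$.
\end{proof}

For a finite signed measure $\sigma$ on $I^d$ with marginals $\sigma_v$, and
$e=(i,j)$, set
\[
 G_e^\sigma(p)=\sigma(u_i\le\phi_e(p))-\sigma(u_j\le p).
\]
This is linear in $\sigma$, and it equals $g_e(p)$ when $\sigma$ is a copula.
If $\sigma\ge0$ is carried by $S_\phi$, then
\begin{equation}\label{eq:flux}
 G_e^\sigma(p)=\sigma\big(u_i\le\phi_e(p),\ u_j>p\big).
\end{equation}
Hence $G_e^\sigma$ is non-negative and non-decreasing in $\sigma$ on such
measures.

\subsection{Support}
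The functions $\phi_e$ and $g_e$ are lower semicontinuous. Therefore
$\Psi_e=\{g_e>0\}$ is open, and so are the sets
\begin{align}
 L_e&=\{(s,t);\ s<\phi_e(t),\text{ and $s,t$ lie in the same component of }
 \Psi_e\},\notag\\
 L&=\{u\in I^d;\ (u_i,u_j)\in L_e\text{ for all }e=(i,j)\in E\}.
 \label{eq:L}
\end{align}

\begin{lem}\label{lem:support}
If $\J<\infty$, every absolutely continuous $C\in\cc_\phi$ is carried by $L$.
\end{lem}

\begin{proof}
Let $U$ have law $C$ and let $e=(i,j)$. If $g_e(p)=0$, then
$\{U_j\le p\}\subset\{U_i\le p\}$ a.s. These events have the same
probability, so they agree a.s. Apply this to the countably many endpoints in
$I$ of the components of $\Psi_e$. As $\Psi_e$ has full measure, $U_i$ and
$U_j$ a.s. lie in the same component. Finally, $\{u_i=\phi_e(u_j)\}$ is
$\lambda$-null.
\end{proof}

\begin{lem}\label{lem:compact}
For every compact $K\subset L$ there is $\delta\in(0,1]$ such that
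$g_e(p)\ge\delta$ whenever $e=(i,j)\in E$, $u\in K$, $u_i\le\phi_e(p)$ and
$p\le u_j$. In particular, $G^\nu_e$ vanishes on $\{g_e<\delta\}$ for every
finite measure $\nu\ge0$ carried by $K$.
\end{lem}

\begin{proof}
Otherwise there are an edge $e$ and sequences $u^n\to u\in K$ and $p_n\to p$
with $g_e(p_n)\to0$, $u_i^n\le p_n+g_e(p_n)$ and $p_n\le u_j^n$. Then
$u_i\le p\le u_j$, so $p\in\Psi_e$. This contradicts the lower semicontinuity
of $g_e$. The last claim follows from \eqref{eq:flux}.
\end{proof}

\subsection{The density attached to one constraint}
Let $\theta_e(s)=\inf\{p\in I;\ \phi_e(p)>s\}$. By left continuity,
$s<\phi_e(t)$ is equivalent to $\theta_e(s)<t$. Define
\begin{equation}\label{eq:ce}
 c_e(s,t)=\frac1{g_e(t)}\exp\Big(-\int_{\theta_e(s)}^t\frac{dp}{g_e(p)}\Big)
 \quad\text{on }L_e,\qquad c_e=0\quad\text{elsewhere}.
\end{equation}
Lemma \ref{lem:compact}, applied to one edge and one point, shows that the
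integral is finite. So $c_e>0$ on $L_e$.

\begin{lem}\label{lem:ce}
If $J_e<\infty$, then $c_e$ is the density of a bivariate copula.
\end{lem}

\begin{proof}
Drop the index $e$. Since $\Psi$ has full measure, it suffices to check both
marginals on a component $(\alpha,\beta)$ of $\Psi$. On this interval
$\theta\ge\alpha$ and $\phi\le\beta$. In particular $g(p)\le\beta-p$, so for
$s\in(\alpha,\beta)$,
\[
 \int c(s,t)\,dt=1-\exp\Big(-\int_{\theta(s)}^\beta\frac{dp}{g(p)}\Big)=1 .
\]
Now fix $t\in(\alpha,\beta)$ and put $w(p)=\exp(-\int_p^t1/g)$. Since
$gw'=w$, we have $(\phi(p)-\alpha)w'(p)=((p-\alpha)w(p))'$ a.e. By Fubini's
theorem,
\[
 \int_\alpha^{\phi(t)}\big(1-w(\theta(s))\big)\,ds
 =\int_\alpha^t(\phi(p)-\alpha)\,w'(p)\,dp=t-\alpha .
\]
Hence $\int_\alpha^{\phi(t)}w(\theta(s))\,ds=g(t)$, that is,
$\int c(s,t)\,ds=1$.
\end{proof}

\section{Maximum entropy copula with given constraints}\label{sec:maxcop}

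The lower bound on $\ci^*$ comes from the following discrete inequality,
proved in Section \ref{sec:pf-events}.

\begin{prop}\label{prop:events}
Let $(A_x)$ be events indexed by the vertices of a finite graph $\Gamma$.
Suppose that for every edge $xy$, one of $A_x$, $A_y$ is a.s. contained in
the other. Let $N(a,b)$ be the number of components of the subgraph induced
on $\{x;\ a<\P(A_x)<b\}$. Then
\[
 \sH\big((\ind_{A_x})_{x\in\Gamma}\big)\le
 \iint_{0<a<b<1}N(a,b)\,\frac{da\,db}{b-a}.
\]
\end{prop}

We say that a copula has \emph{product form} if it has a density
$\ind_L(u)\prod_ia_i(u_i)$ with Borel functions $a_i:I\to[0,\infty)$. The
next proposition is proved in Section \ref{sec:pf-pyth}. It requires no
integrability of the individual functions $\log a_i$.

\begin{prop}\label{prop:pyth}
Assume $\J<\infty$. Let $C^\circ,C\in\cc_\phi$ have finite entropy, and let
$C^\circ$ have product form. Then $H(C)=H(C^\circ)-D(C\|C^\circ)$.
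\end{prop}

\begin{theo}\label{theo:cop}
\begin{itemize}
\item[(a)] We have
$\J-R\le\inf_{C\in\cc_\phi}D(C\|\lambda)\le\J+\frac{\log2}2R$.
\item[(b)] If $\J<\infty$, then $H$ has a unique maximizer $C^*$ on
$\cc_\phi$. It is the only element of $\cc_\phi$ with finite entropy and
product form.
\item[(c)] If $\J<\infty$ and $(V,E)$ is a forest, then $C^*$ has density
$\prod_{e=(i,j)}c_e(u_i,u_j)$ and $H(C^*)=R-\J$.
\end{itemize}
\end{theo}

Part (a) is proved in Sections \ref{sec:pf-lower} and \ref{sec:pf-upper},
part (b) in Section \ref{sec:pf-b}, and part (c) in Section \ref{sec:pf-c}.

\section{Maximum entropy distribution with given marginals}\label{sec:main}

Return to the constraints \eqref{eq:constraint}. Let $\phi_e$ be the
left-continuous version of $\bF_i\circ h_e\circ\bF_j^{-1}$. This changes the
gaps of the Introduction at countably many points at most, and it affects
neither compatibility nor the integrals \eqref{eq:J}. For a copula $C$, let
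$F_C$ be its image under $u\mapsto(\bF_i^{-1}(u_i))_{i\in V}$.

\begin{lem}\label{lem:transfer}
Let $F,F'$ have marginals $\bF$ and let $C$ be a copula. Then
\[
 D(C_F\|C_{F'})=D(F\|F'),\qquad \ci(F)=D(C_F\|\lambda),\qquad
 \ci(F_C)\le D(C\|\lambda).
\]
Admissible laws exist if and only if $\bF$ is compatible. In that case $F$ is
admissible if and only if $C_F\in\cc_\phi$, and $F_C$ is admissible if and
only if $C\in\cc_\phi$.
\end{lem}

\begin{proof}
The maps $F\mapsto C_F$ and $C\mapsto F_C$ are given by Markov kernels. They
exchange $\bigotimes_i\bF_i$ and $\lambda$, and $F_{C_F}=F$. This gives the
three relations. For all but countably many $u_j$, the inequality
$\bF_i^{-1}(u_i)\le h_e(\bF_j^{-1}(u_j))$ is equivalent to
$u_i\le\phi_e(u_j)$. If a copula satisfies the latter, then $u_j\le p$ a.s.
implies $u_i\le\phi_e(p)$, so $p\le\phi_e(p)$. Conversely, $\cc_\phi$ is not
empty when $\bF$ is compatible.
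\end{proof}

\begin{theo}\label{theo:main}
Let $\bF$ be compatible with the constraints \eqref{eq:constraint}.
\begin{itemize}
\item[(a)] We have $\J-R\le\ci^*\le\J+\frac{\log2}2R$. Moreover
$\ci^*<\infty$ if and only if all the $J_e$ are finite.
\item[(b)] If $\J<\infty$, a unique admissible law $F^*$ attains $\ci^*$. Let
$F$ be admissible with $\ci(F)<\infty$. Then $\ci(F)=\ci^*+D(F\|F^*)$, and
$C_F$ has product form if and only if $F=F^*$.
\item[(c)] If $\J<\infty$ and $(V,E)$ is a forest, then
$\ci^*=\J-R=\sum_e(J_e-1)$ and $C_{F^*}$ has density
$\prod_{e=(i,j)}c_e(u_i,u_j)$.
\end{itemize}
\end{theo}

\begin{proof}
By Lemma \ref{lem:transfer}, $\ci^*=\inf_{\cc_\phi}D(\cdot\|\lambda)$. So (a)
follows from Theorem \ref{theo:cop}(a) and \eqref{eq:JJe}. If $\J<\infty$,
the lemma shows that $F^*=F_{C^*}$ is a minimizer. The copula of any
minimizer maximizes $H$ on $\cc_\phi$, and hence equals $C^*$. Since $C_F$
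determines $F$, the minimizer is unique and $C_{F^*}=C^*$. The remaining
claims follow from Proposition \ref{prop:pyth} and Theorem
\ref{theo:cop}(b),(c).
\end{proof}

\begin{rem}\label{rem:chain}
Suppose the marginals are continuous and $h_e$ is the identity. The
substitution $p=\bF_j(t)$ gives $J_e=\int|\log(\bF_i-\bF_j)|\,d\bF_j$. Where
it is positive, $c_e(\bF_i(x_i),\bF_j(x_j))$ is
$\bF_i\otimes\bF_j$-a.e. equal to
\[
 \frac1{\bF_i(x_j)-\bF_j(x_j)}
 \exp\Big(-\int_{x_i}^{x_j}\frac{\bF_j(dt)}{\bF_i(t)-\bF_j(t)}\Big).
\]
For $E=\{(i-1,i);\ 2\le i\le d\}$ we recover \eqref{eq:bddf} and the optimal
density of \cite{BDDF}. For that case, \cite{BDDF} also proves uniqueness of
the product form density without assuming finite entropy, which we do not
claim for general graphs.
\end{rem}

\begin{rem}\label{rem:diamond}
The maximum in \eqref{eq:J} cannot be taken outside the integral. Consider
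the order $X_1\le X_2\le X_4$, $X_1\le X_3\le X_4$. For $0<\eps<1/2$, let
$\bF_1^{-1}(p)=p$ and $\bF_4^{-1}(p)=p+1$, and let
$\bF_2^{-1}(p)=\bF_3^{-1}(p)$ be $p+\eps$ for $p\le1/2$ and $p+1-\eps$ for
$p>1/2$. The two lower edges have gap $\eps$ for $p\le1/2$ and $1-p$
afterwards. The two upper edges have gap $1/2-p$ for $p\le1/2-\eps$ and
$\min(\eps,1-p)$ afterwards. Hence $\J$ and $\ci^*$ are
$2\log(1/\eps)+O(1)$, whereas
$\sum_{e\in T}J_e=\frac32\log(1/\eps)+O(1)$ for every spanning tree $T$.
\end{rem}

\begin{prop}\label{prop:sharp}
Consider constraints given by the Hasse diagram of a partial order.
\begin{itemize}
\item[(i)] The equality $\ci^*=\J-R$ holds for all compatible marginals if
and only if the diagram is a forest.
\item[(ii)] There are partial orders with $R\to\infty$, and marginals with
$\J<\infty$, such that $\ci^*\ge\J-o(R)$.
\end{itemize}
\end{prop}

\begin{proof}
(i) Forests are covered by Theorem \ref{theo:main}. If $E$ is not a forest,
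take the marginals and the forest $T$ of the Example, and pick
$(k,l)\in E\setminus T$. The problem with constraints $T$ has value $\J-R$.
Its unique minimizer has a positive density on
$\{x\in(0,\infty)^d;\ x_i<x_j\text{ for }(i,j)\in T\}$. Since $l$ covers $k$,
there is no directed path from $k$ to $l$ in $T$. So $T\cup\{(l,k)\}$ has no
directed cycle, and this minimizer gives positive probability to
$\{x_l<x_k\}$. It therefore differs from the minimizer for $E$, whence
$\ci^*>\J-R$.

(ii) Take layers numbered $0,\dots,n+1$. The first and last have one element
each, the others have $n$, and every element lies below all elements of
higher layers. Then $R=n^2+1$. Give layer $k$ the uniform law on
$[k/n,1+k/n]$. All gaps equal $\min(1/n,1-p)$, so $\J=R(\log n+1/n)$.

Let $X$ be admissible with finite entropy, and let $Z$ be its top coordinate
minus its bottom coordinate. The bottom coordinate has entropy $0$. The
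variable $Z\ge0$ has mean $1+1/n$, so its entropy is at most $1+\log(1+1/n)$.
Given these two variables, the other coordinates lie in a set of volume
$Z^{n^2}(n!)^n/(n^2)!$. The chain rule, Jensen's inequality and Stirling's
formula give
\[
 H(X)\le1+R\log(1+1/n)+\log\frac{(n!)^n}{(n^2)!}=-R\log n+O(n\log n).
\]
The marginal entropies vanish, so $\ci^*\ge\J-O(n\log n)$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:events}}\label{sec:pf-events}

We use the following case of the four functions theorem of Ahlswede and
Daykin \cite{AD}. Let $m\ge0$ be a function on the subsets of a finite set
such that
\begin{equation}\label{eq:lsm}
 m(\omega)\,m(\omega')\le m(\omega\cup\omega')\,m(\omega\cap\omega')
 \qquad\text{for all }\omega,\omega'.
\end{equation}
Then any two families of subsets satisfy
$m(\mathcal A)m(\mathcal B)\le
m(\mathcal A\vee\mathcal B)\,m(\mathcal A\wedge\mathcal B)$. Here
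$\mathcal A\vee\mathcal B$ and $\mathcal A\wedge\mathcal B$ consist of the
unions and the intersections of a member of $\mathcal A$ with a member of
$\mathcal B$.

\smallskip
\emph{Step 1: a family of entropy problems.}
Put $p_x=\P(A_x)$. Let $\Omega$ be the family of sets $\omega\subset\Gamma$
such that $x\in\omega$ implies $y\in\omega$ whenever $xy$ is an edge with
$p_x\le p_y$. It is closed under union and intersection. It contains the sets
$\Gamma_a=\{x;\ p_x>a\}$, and a.s. it contains the random set
$\{x;\ A_x\text{ occurs}\}$. For $a\in[0,1]$, let $\mathcal M_a$ be the set
of measures $m\ge0$ on $\Omega$ with
\[
 m(\Omega)=1-a,\qquad m(\{\omega;\ x\in\omega\})=(p_x-a)_+
 \quad\text{for all }x.
\]
It contains $\int_a^1\delta_{\Gamma_t}\,dt$. Let
$M(a)=\max_{\mathcal M_a}\sH$. The entropy to be bounded is at most $M(0)$,
and $M(1)=0$.

By compactness, $M$ is upper semicontinuous. The numbers $p_x$ cut $[0,1]$
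into finitely many closed intervals. On each of them the constraints are
affine in $a$, so $M$ is concave there. It follows that $M$ is continuous,
and then absolutely continuous, on $[0,1]$.

\smallskip
\emph{Step 2: the mass of the largest set.}
Fix $a\in I$ and a maximizer $m\in\mathcal M_a$, extended by $0$ outside
$\Omega$. It satisfies \eqref{eq:lsm}. Indeed, only incomparable sets
$\omega,\omega'$ of positive mass need to be considered. Removing a mass
$\eps$ from each, and adding $\eps$ to both $\omega\cup\omega'$ and
$\omega\cap\omega'$, preserves the constraints. The right derivative of $\sH$
at $\eps=0$ is
\[
 \log\frac{m(\omega)\,m(\omega')}
 {m(\omega\cup\omega')\,m(\omega\cap\omega')}\in(-\infty,+\infty],
\]
and it must be non-positive.

Set $q(X)=m(\{\omega;\ \omega\supset X\})/(1-a)$. The four functions theorem
gives
\begin{equation}\label{eq:q}
 q(X)\,q(Y)\le q(X\cup Y)\,q(X\cap Y).
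\end{equation}
We have $q(\emptyset)=1$ and $q_x:=q(\{x\})=(p_x-a)/(1-a)>0$ for
$x\in\Gamma_a$. For adjacent $x,y\in\Gamma_a$, the definition of $\Omega$
gives $q(\{x,y\})=\min(q_x,q_y)$.

Let $T$ be a spanning forest of the graph induced on $\Gamma_a$ which
satisfies \eqref{eq:kruskal} for the weights $\max(p_x,p_y)$. List the
vertices of $\Gamma_a$ so that each vertex $y$ has at most one $T$-neighbour
$x$ in the set $X$ of earlier vertices. Apply \eqref{eq:q} with $Y=\{x,y\}$,
or with $Y=\{y\}$ if there is no such neighbour. By induction,
\[
 q(\Gamma_a)\ge\frac{\prod_{x\in\Gamma_a}q_x}
 {\prod_{xy\in T}\max(q_x,q_y)}>0 .
\]
By the choice of $T$,
\[
 N(a,b)=\#\{x\in\Gamma_a;\ p_x<b\}-\#\{xy\in T;\ \max(p_x,p_y)<b\}.
\]
Since $-\log q_x=\int_{p_x}^1db/(b-a)$, we conclude that
\begin{equation}\label{eq:top}
 -\log q(\Gamma_a)\le\int_a^1N(a,b)\,\frac{db}{b-a}.
\end{equation}

\smallskip
\emph{Step 3: integration.}
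The measure $m$ charges only subsets of $\Gamma_a$. So the mass of the set
$\Gamma_a$ itself is $(1-a)q(\Gamma_a)>0$. For small $\eps>0$, the measure
$m-\eps\delta_{\Gamma_a}$ belongs to $\mathcal M_{a+\eps}$. Wherever $M$ is
differentiable, this yields
\[
 M'(a)\ge1+\log(1-a)+\log q(\Gamma_a).
\]
Insert \eqref{eq:top} and integrate. As $\int_0^1(1+\log(1-a))\,da=0$, we
obtain $M(0)\le\iint N(a,b)\,da\,db/(b-a)$. \qed

\subsection{Proof of Theorem \ref{theo:cop}(a), lower bound}
\label{sec:pf-lower}

Let $U$ have law $C\in\cc_\phi$ and let $I_n=\{k/n;\ 0<k<n\}$. Apply
Proposition \ref{prop:events} to $\Gamma=V\times I_n$ and
$A_{(v,p)}=\{U_v\le p\}$, with the following edges. Join $(v,p)$ to $(v,p')$
for all $p\ne p'$. For $e=(i,j)\in E$, join $(j,p)$ to $(i,p')$ whenever
$\phi_e(p)\le p'$.

Let $\chi_n(a,b)$ be the indicator that $(a,b)$ meets $I_n$. Let $r_n(a,b)$
be the rank of the set of $e\in E$ such that $\phi_e(p)\le p'$ for some
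$p,p'\in I_n\cap(a,b)$. Then $N=d\chi_n-r_n$. Moreover
\[
 \iint_{0<a<b<1}\chi_n(a,b)\,\frac{da\,db}{b-a}
 =\int_0^1\log\frac{1-a}{\lceil na\rceil/n-a}\,da=\log n .
\]
The events generate the partition of $I^d$ into $n^d$ equal cubes. Hence
\[
 D(C\|\lambda)\ge d\log n-\sH\big((\ind_{A_x})_x\big)
 \ge\iint_{0<a<b<1}r_n(a,b)\,\frac{da\,db}{b-a}.
\]
If all the $\phi_e$ are continuous at $a$, then $r_n(a,b)\ge r(a,b)$ for
large $n$. Fatou's lemma and Lemma \ref{lem:rank} give
$D(C\|\lambda)\ge\J-R$. \qed

\subsection{Proof of Theorem \ref{theo:cop}(a), upper bound}
\label{sec:pf-upper}

Fix $\ell\in(1/2,1)$ and $s\in(0,\ell)$, and put $\ell_n=2^{-n}\ell$. A
\emph{cell} of level $n\ge0$ is an interval $\Delta=[a,a+\ell_n)$ with
$a\in s+\ell_n\mathbb Z$ and $0<a<1-\ell_n$. Write $E_\Delta=E(a,a+\ell_n)$.
Both halves of a cell are cells, and $\Delta'\subset\Delta$ implies
$E_{\Delta'}\subset E_\Delta$. The maximal cells form a countable partition
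$\cp_0$ of $I$. Let $\cp_{k+1}$ be obtained by halving every cell of $\cp_k$.
Each cell belongs to exactly one $\cp_k$.

Let $\Lambda_n\ge1-2\ell_n$ be the total length of the cells of level $n$.
The cells of $\cp_0$ with level greater than $n$ have total length
$1-\Lambda_n$. Therefore
\begin{equation}\label{eq:H0}
 H_0:=\sum_{\Delta\in\cp_0}|\Delta|\log\frac1{|\Delta|}
 =\log\frac1\ell+\log2\sum_{n\ge0}(1-\Lambda_n)<\infty .
\end{equation}

\smallskip
\emph{Step 1: construction.}
Make the following choices independently. Each component of $(V,E)$ picks
$\Delta\in\cp_0$ with probability $|\Delta|$. For every cell $\Delta$, each
component of $(V,E_\Delta)$ picks one half of $\Delta$ with a fair coin. For
$v\in V$, let $Y_0(v)$ be the cell picked by its component in $(V,E)$. If
$Y_k(v)=\Delta$, let $Y_{k+1}(v)$ be the half picked by its component in
$(V,E_\Delta)$. Then $\P(Y_k(v)=\Delta)=|\Delta|$ for $\Delta\in\cp_k$. So
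the cells $Y_k(v)$ shrink to a uniform point $U_v$, which a.s. belongs to all
of them.

Let $e=(i,j)\in E$. The vertices $i$ and $j$ start in the same cell, and they
move together from any cell $\Delta$ with $e\in E_\Delta$. So either
$U_i=U_j$, or both points lie in a cell $[a,b)$ with $b\le\phi_e(a)$. In both
cases $U_i\le\phi_e(U_j)$. Thus the law $C$ of $U$ belongs to $\cc_\phi$.

\smallskip
\emph{Step 2: entropy.}
Put $Y_k=(Y_k(v))_{v\in V}$. Then $\sH(Y_0)=(d-R)H_0$. Two vertices connected
in $E_\Delta$ are connected in $E$, and also in $E_{\Delta'}$ for all cells
$\Delta'\supset\Delta$. Hence a component of $(V,E_\Delta)$ visits $\Delta$
either entirely or not at all, and it does so with probability $|\Delta|$.
Each visiting component uses one new coin. So
\[
 \sH(Y_{k+1})-\sH(Y_k)
 =\log2\sum_{\Delta\in\cp_k}|\Delta|\,(d-\rk E_\Delta).
\]
On the product partition $\cp_k^d$, the relative entropy of $C$ with respect
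to $\lambda$ is $d(H_0+k\log2)-\sH(Y_k)$. Letting $k\to\infty$ and using
\eqref{eq:H0}, we get
\begin{align*}
 D(C\|\lambda)&=RH_0+\log2\sum_\Delta|\Delta|\rk E_\Delta\\
 &=R\log\frac1\ell+\log2\sum_{n\ge0}
 \Big[R-\ell_n\sum_{\Delta\text{ of level }n}(R-\rk E_\Delta)\Big].
\end{align*}

\smallskip
\emph{Step 3: averaging.}
The brackets are non-negative. When $s$ is uniform on $(0,\ell)$, the mean of
the $n$-th one is
\[
 R-\int_0^{1-\ell_n}\big(R-r(a,a+\ell_n)\big)\,da
 =\int_0^1r(a,a+\ell_n)\,da .
\]
Now let $\ell=2^{-\xi}$ with $\xi$ uniform on $I$. For Borel $\rho\ge0$ we
have $\log2\sum_n\int_0^1\rho(2^{-n-\xi})\,d\xi=\int_0^1\rho(t)\,dt/t$. By
Lemma \ref{lem:rank}, the mean of $D(C\|\lambda)$ is $\frac{\log2}2R+\J$. For
some pair $(\ell,s)$, the value of $D(C\|\lambda)$ is at most this mean. \qed

\subsection{Repairing marginals}

Part (a) of Theorem \ref{theo:cop} is now proved, and so is part (a) of
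Theorem \ref{theo:main}. We restate it for measures of smaller mass. Call a
signed measure $\sigma$ on $I^d$ \emph{regular} if its total mass $m$ is
positive, its marginals have densities with values in $[0,1]$, and
$G^\sigma_e\ge0$ for all $e$. For $e=(i,j)$, put
$J_e(\sigma)=\int\log(1/G^\sigma_e)\,d\sigma_j$.

\begin{lem}\label{lem:repair}
Let $\sigma$ be regular, with mass $m$.
\begin{itemize}
\item[(i)] There is a measure $\tau\ge0$ carried by $S_\phi$, with the same
marginals as $\sigma$, such that
$m\,D(\tau/m\|\lambda)\le\sum_eJ_e(\sigma)+dm(1-\log m)$.
\item[(ii)] If $0\le\sigma\le C$ for some $C\in\cc_\phi$ with density $c$,
then $J_e(\sigma)\le\int\log^+c\,d\sigma+2m(1-\log m)$ for all $e$.
\end{itemize}
\end{lem}

\begin{proof}
Let $M_v$ be the cdf of $\sigma_v/m$. Consider the problem with marginals
$(M_v)$ and $h_e=\phi_e$, extended by $0$ and $1$ outside $I$. Since $M_j$ is
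continuous, its gaps are $G^\sigma_e(M_j^{-1}(p))/m\ge0$. Its edge integrals
are therefore $J_e(\sigma)/m+\log m$.

By Theorem \ref{theo:main}(a) and \eqref{eq:JJe}, this problem has an
admissible law $\tau/m$ with total correlation at most
$\sum_eJ_e(\sigma)/m+d$. Its marginal densities are at most $1/m$, so
$D(\tau/m\|\lambda)$ exceeds its total correlation by at most $d\log(1/m)$.
This proves (i).

For (ii), apply the lower bound of Theorem \ref{theo:main}(a) to the single
edge $e$ and the law $\sigma/m$. Its total correlation is at most
$D(\sigma/m\|\lambda)$, so
\[
 \frac{J_e(\sigma)}m+\log m-1\le D(\sigma/m\|\lambda)
 \le\frac1m\int\log^+c\,d\sigma-\log m .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:pyth}}\label{sec:pf-pyth}

The factors of $C^\circ$ are positive a.e., because its marginals are
uniform. So its density is $\ind_L\exp(f)$ with $f(u)=\sum_vf_v(u_v)$, where
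the $f_v$ are real Borel functions. Let $P$ be a law carried by $L$ with
$D(P\|\lambda)<\infty$. The negative part of $\log(dP/dC^\circ)$ is
$P$-integrable, hence so is $f^+$, and
\begin{equation}\label{eq:gibbs}
 \int f\,dP=D(P\|\lambda)-D(P\|C^\circ)\le D(P\|\lambda).
\end{equation}
By Lemma \ref{lem:support}, this applies to every copula in $\cc_\phi$ with
finite entropy. We will show that any two such copulas $C,C'$ satisfy
\begin{equation}\label{eq:inv}
 \int f\,dC\le\int f\,dC'.
\end{equation}
By symmetry, $\int f\,dC=\int f\,dC^\circ=D(C^\circ\|\lambda)$, and the
proposition then follows from \eqref{eq:gibbs}.

Let $C_n$ be the restriction of $C$ to $\{\max_v|f_v(u_v)|\le n\}$. Its
marginal densities increase to $1$ a.e., and $G_e^{C_n}\to g_e$ uniformly.
Fix $\eps\in(0,1/3)$. By Egorov's theorem and inner regularity, there is a
compact $K\subset L$ with $C'(K)\ge1-\eps$ such that, for each $v$, the
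$v$-th marginal density of $C_n$ converges uniformly on the $v$-th projection
of $K$. Set $\nu=(1-\eps)^2\ind_KC'$. For all large $n$,
\[
 \nu_v\le(1-\eps)(C_n)_v\quad(v\in V),\qquad
 G^\nu_e\le(1-\eps)G^{C_n}_e\quad(e\in E).
\]
The second inequality holds because $G^\nu_e\le(1-\eps)^2g_e$, and $g_e$ is
bounded away from $0$ on $\{G^\nu_e>0\}$ by Lemma \ref{lem:compact}. Thus
$\sigma=C_n-\nu$ is regular, its mass $m$ is at most $3\eps$, and
$G^\sigma_e\ge\eps G_e^{C_n}$.

For $e=(i,j)$, let $\pi$ be the measure with density
$(d\sigma_j/d(C_n)_j)(u_j)$ with respect to $C_n$. Then $0\le\pi\le C_n$ and
$\pi_j=\sigma_j$. By \eqref{eq:flux}, $\pi$ is regular and
$G^\sigma_e\ge\eps G^\pi_e$. Let $c$ be the density of $C$. Lemma
\ref{lem:repair}(ii) gives
\[
 J_e(\sigma)\le m\log\frac1\eps+J_e(\pi)
 \le m\log\frac1\eps+\int\log^+c\,d\pi+2m(1-\log m).
\]
Here $\log^+c\in L^1(C)$, and $\pi\le C$ has mass at most $3\eps$. So the
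right side tends to $0$ with $\eps$, uniformly in $K$ and $n$. By Lemma
\ref{lem:repair}(i), there is $\tau\ge0$ carried by $S_\phi$, with the
marginals of $\sigma$, such that $mD(\tau/m\|\lambda)\le\kappa(\eps)$. Here
$\kappa(\eps)$ does not depend on $K$ or $n$, and it tends to $0$ with
$\eps$. The measure $\tau+\nu+(C-C_n)$ is an absolutely continuous element of
$\cc_\phi$, so $\tau$ is carried by $L$.

The measures $C_n$ and $\nu+\tau$ have the same marginals, and each $f_v$ is
essentially bounded for its marginal. Using \eqref{eq:gibbs} for $\tau/m$, we
get
\[
 \int f\,dC_n=\int f\,d\nu+\int f\,d\tau
 \le(1-\eps)^2\int_Kf\,dC'+\kappa(\eps).
\]
Let $n\to\infty$ and then $\eps\to0$. Since $f^+$ is integrable for $C$ and
$C'$, and $C'(K)\to1$, we obtain \eqref{eq:inv}. \qed

\subsection{Proof of Theorem \ref{theo:cop}(b)}\label{sec:pf-b}

By part (a) and Csisz\'ar's theorem, there is a unique maximizer $C^*$, with
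a density $c^*$. By Proposition \ref{prop:pyth}, any element of $\cc_\phi$
with finite entropy and product form equals $C^*$. It remains to show that
$C^*$ has product form.

\smallskip
\emph{Step 1: $c^*>0$ a.e. on $L$.}
Let $K\subset L$ be compact, take $\delta$ from Lemma \ref{lem:compact}, and
set $\nu=(\delta/2)\ind_K\lambda$. Then $G^\nu_e\le g_e/2$. Hence
$\sigma=C^*-\nu$ is regular, with $J_e(\sigma)\le J_e+\log2$. With $\tau$
given by Lemma \ref{lem:repair}(i), the measure $\tau+\nu$ belongs to
$\cc_\phi$ and has finite entropy. By \eqref{eq:csiszar}, $\tau+\nu\ll C^*$.
So $c^*>0$ a.e. on $K$, and therefore a.e. on $L$. Outside $L$, $c^*$
vanishes a.e. by Lemma \ref{lem:support}.

\smallskip
\emph{Step 2: $\log c^*$ is a limit of sums.}
This argument is from \cite{Cs}. Let $k$ be bounded and orthogonal in
$L^2(C^*)$ to every bounded function of one coordinate. Then
$(1+tk)C^*\in\cc_\phi$ for small $|t|$. Differentiating the entropy at $t=0$
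gives $\int k\log c^*\,dC^*=0$. By the Hahn--Banach theorem, $\log c^*$ is
the limit in $L^1(C^*)$ of sums $f^n(u)=\sum_vf^n_v(u_v)$ with bounded Borel
$f^n_v$. By Step 1, after passing to a subsequence, $f^n\to\log c^*$
$\lambda$-a.e. on $L$.

\smallskip
\emph{Step 3: the limit is a sum of measurable functions.}
For closedness questions of this kind, see Borwein and Lewis \cite{BL} and
R\"uschendorf and Thomsen \cite{RT}. Here we can use that $L$ is open. Extend
the limit of convergent real sequences to a linear functional $\mathrm{Lim}$
on all real sequences, and put $f_v(t)=\mathrm{Lim}_nf^n_v(t)$. Then
$\log c^*(u)=\sum_vf_v(u_v)$ a.e. on $L$.

Write $L$ as a countable union of open boxes, and let $B=\prod_vB_v$ be one
of them. By Fubini's theorem there is $z\in B$ such that $f^n$ converges to a
finite limit at $z$, and at a.e. point of $B$ on each coordinate line through
$z$. Then, for a.e. $t\in B_v$,
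\[
 f_v(t)=f_v(z_v)+\lim_n\big(f^n_v(t)-f^n_v(z_v)\big).
\]
So $f_v$ is Lebesgue measurable on $B_v$. These intervals cover almost all of
$I$, because $C^*(L)=1$. Taking Borel versions and $a_v=\exp(f_v)$ gives the
product form. \qed

\subsection{Proof of Theorem \ref{theo:cop}(c)}\label{sec:pf-c}

Let $c(u)=\prod_{e=(i,j)}c_e(u_i,u_j)$. Integrating out the leaves of the
forest one at a time, Lemma \ref{lem:ce} shows that every marginal of $c$ is
uniform. So $c$ is the density of some $C^\circ\in\cc_\phi$. On $L$,
\[
 \log c(u)=\sum_{e=(i,j)}\Big(\log\frac1{g_e(u_j)}
 -\int_0^1\ind_{\{u_i<\phi_e(p),\ u_j>p\}}\frac{dp}{g_e(p)}\Big).
\]
Let $C\in\cc_\phi$ be absolutely continuous, hence carried by $L$. Under $C$,
the first term of the summand has mean $J_e$. By \eqref{eq:flux}, the
integral has mean $1$. Thus $\log c\in L^1(C)$ and
\[
 D(C\|\lambda)=D(C\|C^\circ)+\sum_e(J_e-1).
\]
It follows that $C^*=C^\circ$. For a forest, $\sum_e(J_e-1)=\J-R$. \qed

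\section{Overview of the notations}\label{sec:overview}

\begin{itemize}
\item[-] $(V,E)$, $R$: the graph of the constraints \eqref{eq:constraint} and
its rank.
\item[-] $\ci(F)$, $\ci^*$: total correlation and its infimum over admissible
laws.
\item[-] $\phi_e$, $g_e$: the constraint $e$ on the quantile scale and its
gap.
\item[-] $J_e$, $\J$: the edge integral and the spanning forest integral, see
\eqref{eq:J}.
\item[-] $r(a,b)$: the rank of $E(a,b)=\{e;\ \phi_e(a)<b\}$.
\item[-] $S_\phi$, $\cc_\phi$: the points and the copulas which satisfy the
constraints.
\item[-] $G^\sigma_e$: the gap of a measure $\sigma$, see \eqref{eq:flux}.
\item[-] $L$: the set where the optimal copula density is positive, see
\eqref{eq:L}.
\item[-] $c_e$: the optimal copula density for one constraint, see
\eqref{eq:ce}.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AD} R.~Ahlswede and D.~E. Daykin. An inequality for the weights of
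two families of sets, their unions and intersections. \emph{Z. Wahrsch. Verw.
Gebiete}, 43:183--185, 1978.

\bibitem{AMZ} S.~Arnold, I.~Molchanov, and J.~F. Ziegel. Bivariate
distributions with ordered marginals. \emph{J. Multivariate Anal.},
177:104585, 2020.

\bibitem{Arora} S.~Arora. Polynomial time approximation schemes for Euclidean
traveling salesman and other geometric problems. \emph{J. ACM}, 45:753--782,
1998.

\bibitem{BF} Y.~M.~M. Bishop and S.~E. Fienberg. Incomplete two-dimensional
contingency tables. \emph{Biometrics}, 25:119--128, 1969.

\bibitem{BBP} O.~Bj\"ornham, N.~Br\"annstr\"om, and L.~Persson. Absolutely
continuous copulas with prescribed support constructed by differential
equations, with an application in toxicology. arXiv:1905.09306, 2019.

\bibitem{BL} J.~M. Borwein and A.~S. Lewis. Decomposition of multivariate
functions. \emph{Canad. J. Math.}, 44:463--482, 1992.

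\bibitem{BDDF0} C.~Butucea, J.-F. Delmas, A.~Dutfoy, and R.~Fischer. Maximum
entropy copula with given diagonal section. \emph{J. Multivariate Anal.},
137:61--81, 2015.

\bibitem{BDDF} C.~Butucea, J.-F. Delmas, A.~Dutfoy, and R.~Fischer. Maximum
entropy distribution of order statistics with given marginals.
\emph{Bernoulli}, 24:115--155, 2018. arXiv:1509.02019.

\bibitem{CL} C.~K. Chow and C.~N. Liu. Approximating discrete probability
distributions with dependence trees. \emph{IEEE Trans. Inform. Theory},
14:462--467, 1968.

\bibitem{Cs} I.~Csisz\'ar. $I$-divergence geometry of probability
distributions and minimization problems. \emph{Ann. Probab.}, 3:146--158,
1975.

\bibitem{FRT} J.~Fakcharoenphol, S.~Rao, and K.~Talwar. A tight bound on
approximating arbitrary metrics by tree metrics. \emph{J. Comput. System
Sci.}, 69:485--497, 2004.

\bibitem{FM} J.~A. Fill and M.~Machida. Stochastic monotonicity and
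realizable monotonicity. \emph{Ann. Probab.}, 29:938--978, 2001.

\bibitem{GK} V.~Gorin and R.~Kenyon. Six-vertex model with rare corners and
random restricted permutations. arXiv:2408.14446, 2024.

\bibitem{Kr} J.~B. Kruskal. On the shortest spanning subtree of a graph and
the traveling salesman problem. \emph{Proc. Amer. Math. Soc.}, 7:48--50,
1956.

\bibitem{LD} R.~Lebrun and A.~Dutfoy. Copulas for order statistics with
prescribed margins. \emph{J. Multivariate Anal.}, 128:120--133, 2014.

\bibitem{NW} M.~Nutz and R.~Wang. The directional optimal transport.
\emph{Ann. Appl. Probab.}, 32:1400--1420, 2022.

\bibitem{Ru} L.~R\"uschendorf. On the distributional transform, Sklar's
theorem, and the empirical copula process. \emph{J. Statist. Plann.
Inference}, 139:3921--3927, 2009.

\bibitem{RT} L.~R\"uschendorf and W.~Thomsen. Note on the Schr\"odinger
equation and $I$-projections. \emph{Statist. Probab. Lett.}, 17:369--375,
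1993.

\end{thebibliography}

\end{document}
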